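# A Sharp Horizon Threshold for Hierarchical Reference Governors in String-Unstable Cascades of Identical Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long the horizon $N$ of a hierarchical reference governor must be in a cascade of $M$ subsystems. The subsystems are identical, linear and disturbance-free, with scalar references and offset-free local loops. Steady-state interactions decay along the cascade, and the set-points are strictly admissible. The governors act in turn and must leave the overall plan admissible after every local update. If the cascade amplifies some frequency, there is a sharp threshold $\tau\in(0,\infty)$. When $N/M\to\nu<\tau$, the best worst-case settling time is $e^{(E(\nu)+o(1))M}$ with $E(\nu)>0$. When $\nu>\tau$, it is $(B(\nu)+o(1))M$, and $B(\nu)$ decreases to a positive Bode-type integral. One extremal function gives $\tau$, $E$ and $B$, and a governor with one decision variable per subsystem approaches both rates. In contrast, joint updates by a bounded number of neighbors give a bounded settling time with a bounded horizon. The threshold is computed explicitly for a chain with integral control.

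## 1. Introduction

A reference governor (RG) enforces constraints on a stabilized loop by modifying its set-point [1, 2]. Extended command governors optimize over a reference sequence instead of a single value [3]. For interconnected systems, sequential and parallel distributed schemes are available [4, 5].

Aghaei, Daeichian and Puig [6] proposed a hierarchical RG for cascades. At each step the local governors, from upstream to downstream, revise $N$ future reference increments. Each revision is constrained so that the plans already stored downstream remain feasible. They argue that $N>1$ gives faster transients, and simulate three reactors with $N=3$. This raises a question: *how must $N$ grow with the length of the cascade, and how much speed does it buy?* Earlier work bears on it as follows.

- RG theory gives finite-time convergence to strictly admissible set-points for a fixed plant [1, 2]. Scalability results for constrained cascades, such as [7], concern the computation per step.
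- Local controllers can amplify transients along a chain, as happens in irrigation channels [8]. Bode-type integrals bound this amplification from below [9, 10]. These bounds concern linear feedback and involve no governor horizon.
- Reference design and input shaping reduce transients in chains [11, 12]. We know of no result of this kind that gives the necessary length of the shaper, or the time lost when a shorter one is used repeatedly.
- The closest mathematical analogue known to us is the control of transport equations with vanishing viscosity, whose cost is exponentially large when the control time is too short [13, 14].

We work with identical, disturbance-free subsystems with scalar references, under Assumption 2.1. The peak amplification per subsystem is $\gamma>1$, and hierarchical governors are those of Definition 2.2. The contributions are:

- The optimal settling time is determined for every limiting ratio $\nu=\lim N/M$: its exponential rate for $\nu\le\tau$, and its linear coefficient for $\nu>\tau$ (Theorem 3.2). Every horizon $N=o(M)$ needs $\gamma^{M+o(M)}$ steps, as $N=1$ does.
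- The lower bounds hold for any cost function, terminal set and information pattern. An explicit governor comes arbitrarily close to both rates (Theorem 3.1).
- The slowdown is traced to updating one governor at a time. Groups of $d+1$ neighbors remove it, where $d$ is the spatial order of the cascade. For a fixed horizon and an irreducible characteristic polynomial, groups of $d$ do not improve the exponential rate (Theorem 3.3).

Section 2 states the problem. Section 3 develops the governor and proves the main results. Section 4 solves an example, and Section 5 concludes.

**Notations:** $\mathbb D$ is the open unit disc and $\mathbb T$ is the unit circle. A sequence $x(t)$ has generating function $\sum_{t\ge0}x(t)\zeta^t$, and $[\lambda^m]$ extracts a coefficient. $|\cdot|$ is the Euclidean norm. Positive constants $C,c$ may change from line to line and never depend on $M$ or on the set-points.

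## 2. Problem Statement

### 2.1 Problem Definition

Consider the closed-loop cascade of [6] with identical subsystems and no disturbance:

$$
z^i(k+1)=\sum_{l=0}^{\ell}\Phi_l z^{i-l}(k)+\Gamma g^i(k),\qquad c^i=Hz^i,\qquad y^i=\Theta c^i,\qquad i=1,\dots,M. \tag{1}
$$

Here $z^i\in\mathbb R^n$, and $z^j=0$ for $j\le0$. The reference $g^i$ and the output $y^i$ are scalars. The constraints are $c^i(k)\in\mathcal C$, with $\mathcal C$ compact and convex.

Put $\Phi(\lambda)=\sum_l\Phi_l\lambda^l$ and

$$
K(\zeta,\lambda)=\zeta H\big(I-\zeta\Phi(\lambda)\big)^{-1}\Gamma=\sum_{m\ge0}K_m(\zeta)\lambda^m=\frac{P(\zeta,\lambda)}{\chi(\zeta,\lambda)}. \tag{2}
$$

The real polynomial $\chi$ and the entries of $P$ are taken to have no common factor. Their degrees in $\zeta$ are at most $n$. The function $K_m$ is the transfer function from $g^i$ to $c^{i+m}$.

**Definition 2.1 (Amplification).** The spatial order is $d=\deg_\lambda\chi$. Let $\rho(\zeta)$ be the largest modulus of a root $\xi$ of $\xi^d\chi(\zeta,1/\xi)$, with $\rho=0$ if $d=0$. Set

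$$
\gamma=\max_{\mathbb T}\rho,\qquad Q=\log\max(1,\rho).
$$

The cascade is *string unstable* if $\gamma>1$.

For example, if $K_m=G^mK_0$ with $G$ scalar, then $\rho=|G|$.

### 2.2 Local Controllers and Assumptions

**Assumption 2.1.**

1. $\Phi_0$ is Schur, $\Theta H(I-\Phi_0)^{-1}\Gamma=1$, and $\Theta H(I-\Phi_0)^{-1}\Phi_l=0$ for $l\ge1$.
2. $\rho(1)<1$.
3. For some $\sigma>0$, the set $\mathcal C$ contains the closed $\sigma$-neighborhood of $\mathcal S=\{\sum_mK_m(1)v_m:\ |v_m|\le1\}$.

Item 1 is the stability and offset-free requirement of [6]. Item 2 says that steady-state interactions decay along the cascade. By Lemma 2.1(a), it makes the series in item 3 converge. Item 3 says that set-points in $[-1,1]^M$ are strictly admissible, uniformly in $M$.

Since $\chi(\zeta,0)$ divides $\det(I-\zeta\Phi_0)$, it has no zeros in some disc $|\zeta|\le s_*$ with $s_*>1$. On that disc $\rho$ is continuous and every $K_m$ is analytic. Moreover $Q(\bar\zeta)=Q(\zeta)$, and $Q=0$ near $\zeta=1$.

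**Lemma 2.1.** *Under item 1 of Assumption 2.1, the following hold.*

*(a) For every $\epsilon>0$, $|K_m(\zeta)|\le C_\epsilon(\rho(\zeta)+\epsilon)^m$ for all $m$ and $|\zeta|\le s_*$.*

*(b) $\Theta K_0(1)=1$, and $\Theta K_m(1)=0$ for $m\ge1$.*

*(c) There is a nonzero polynomial $R$ such that, for $|\zeta|\le1$ and all large $M$,*

$$
|R(\zeta)|\,e^{MQ(\zeta)}\le C\max_{m<M}|K_m(\zeta)|. \tag{3}
$$

*Moreover, if $\chi(\zeta,1/\xi)=0$ and $D(\lambda)$ is a complex polynomial of degree at most $d$, then*

$$
|R(\zeta)\,\xi^{M-1}D(1/\xi)|\le C\max_{m<M}\big|[\lambda^m]K(\zeta,\lambda)D(\lambda)\big|. \tag{4}
$$

**Proof:** (a) Write $\chi=\chi(\zeta,0)\prod_{j\le d}(1-\xi_j\lambda)$. On the circle $|\lambda|=1/(\rho+\epsilon)$, each factor of the product has modulus at least $\epsilon/(\rho+\epsilon)$. Cauchy's estimate gives the claim.

(b) Item 1 gives $\Theta H(I-\Phi_0)^{-1}(I-\Phi(\lambda))=\Theta H$. Hence $\Theta K(1,\lambda)=1$.

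(c) By Gauss's lemma and Bézout's identity in $\mathbb R(\zeta)[\lambda]$, we have $F_1P+F_2\chi=R_0(\zeta)\not\equiv0$ for some polynomial row vector $F_1(\zeta,\lambda)$ and polynomials $F_2(\zeta,\lambda)$, $R_0(\zeta)$. Fix $\zeta$ and factor $\chi=(1-\xi\lambda)\tilde\chi(\lambda)$. The coefficients of $\tilde\chi$ are bounded uniformly in $|\zeta|\le1$, and

$$
\frac{R_0D}{1-\xi\lambda}=\tilde\chi F_1KD+\tilde\chi F_2D .
$$

The last term has bounded degree in $\lambda$. Comparing coefficients of $\lambda^{M-1}$ gives (4) with $R_0$ in place of $R$.

Let $R$ be $R_0$ times the numerator of $\Theta K_0$, which is nonzero by (b). Then (4) still holds, and $|R|\le C|K_0|$. The latter proves (3) where $\rho\le1$. Where $\rho>1$, use (4) with $D=1$ and $|\xi|=\rho$. $\square$

### 2.3 Hierarchical Reference Governor Objective

The cascade starts at the equilibrium of $r_0\in[-1,1]^M$ and is to be moved to $r\in[-1,1]^M$. A *plan* specifies $g^i(t)$ for all $i$ and $t\ge0$. It is *admissible* if it gives $c^i(t)\in\mathcal C$ for all $i$ and $t$.

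An *update* by governor $i$ at step $k$ is a real polynomial $p(\zeta)=\sum_{j<N}p_j\zeta^j$ of reference increments. It adds $\sum_{j\le t-k}p_j$ to $g^i(t)$. The generating function of $c^{i+m}$ therefore changes by

$$
\zeta^k\,\frac{K_m(\zeta)p(\zeta)}{1-\zeta}. \tag{5}
$$

**Definition 2.2 (Hierarchical governor).** A hierarchical governor with horizon $N$ starts from the constant plan $r_0$. At each step $k$, governors $1,\dots,M$ make one update each, and then the values $g^i(k)$ are applied. The plan must be admissible after every single update.

**Remark 2.1.** This definition isolates the recursive feasibility mechanism of [6], where the candidate solution of each local problem is its shifted previous plan. If that candidate is always feasible, all governors may keep their plans from any moment on, so the stored plan is admissible. We take this property as the definition and do not examine whether checking direct neighbors alone secures it. Sequential schemes such as [4] follow the same principle with $N=1$.

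Fix a tolerance $\delta\in(0,1/2]$. The *settling time* $T$ is the least $k$ such that $|y^i(t)-r^i|\le\delta$ for all $i$ and $t\ge k$. The objective is to determine

$$
T^*(M,N)=\sup_{r_0,\,r}\ \inf\ T,
$$

where the infimum is over all hierarchical governors with horizon $N$.

## 3. Proposed Approach

We first introduce an envelope that bounds every admissible update. We then construct reference profiles that nearly attain it and build a governor from them. Assumption 2.1 is in force throughout, and $\gamma>1$ except in Remark 3.2.

### 3.1 The envelope of admissible updates

For $0\le\nu<\infty$, let $\mathcal U_\nu$ be the set of subharmonic functions $u$ on $\mathbb C$ such that

$$
u\le-Q\ \text{ on }\mathbb T,\qquad u(\zeta)\le\nu\log|\zeta|+O(1)\ \text{ as }|\zeta|\to\infty .
$$

Put $V_\nu=\sup_{u\in\mathcal U_\nu}u$. In particular $V_0\equiv-\log\gamma$.

We use the following standard result on the weighted equilibrium problem [15, Chapter I], for the set $\mathbb T$ and the continuous external field $-Q/\nu$. For $0<\nu<\infty$, the function $V_\nu$ belongs to $\mathcal U_\nu$, is continuous on $\mathbb C$, and has the form

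$$
V_\nu(\zeta)=c_\nu+\int\log|\zeta-w|\,d\mu_\nu(w), \tag{6}
$$

where $c_\nu\in\mathbb R$ and $\mu_\nu$ is a positive measure of mass $\nu$ on $\mathbb T$. By the symmetry of $Q$, this measure is invariant under conjugation.

Let $V_\infty$ be the harmonic extension of $-Q|_{\mathbb T}$ to $\overline{\mathbb D}$. Define

$$
E(\nu)=-V_\nu(1),\qquad \tau=\inf\{\nu:E(\nu)=0\},\qquad 
B(\nu)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{-V_\nu(e^{i\theta})}{1-\cos\theta}\,d\theta\quad(\nu>\tau), \tag{7}
$$

and

$$
\beta=B(\infty)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\log\max(1,\rho(e^{i\theta}))}{1-\cos\theta}\,d\theta>0. \tag{8}
$$

**Lemma 3.1.**

*(a) $E$ is nonnegative, nonincreasing, convex and continuous on $[0,\infty)$, with $E(0)=\log\gamma$. Also $0<\tau<\infty$.*

*(b) For $\tau<\nu\le\infty$, both $V_\nu$ and $Q$ vanish on an arc of $\mathbb T$ around $1$. The function $V_\nu|_{\mathbb D}$ continues harmonically across this arc, with radial derivative $B(\nu)$ at $1$.*

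*(c) $B$ is nonincreasing and continuous on $(\tau,\infty]$, and $\beta\le B\le\tau/2$.*

**Proof:** (a) Convex combinations of competitors show that $V_\nu$ is concave in $\nu$. It is also nondecreasing in $\nu$, and $V_\nu(1)\le0$. This gives the stated properties of $E$, apart from continuity at $0$.

For that, average (6) over an arc $I$ on which $Q\ge\log\gamma-\epsilon$. The result is $c_\nu\le-\log\gamma+\epsilon+C_I\nu$. Since $V_\nu(1)\le c_\nu+\nu\log2$, we get $E(0+)=\log\gamma$, and hence $\tau>0$.

Since $Q$ vanishes near $1$, the function $\nu\log|(1+\zeta)/2|$ belongs to $\mathcal U_\nu$ for large $\nu$. Hence $\tau<\infty$.

(b) For finite $\nu>\tau$, consider

$$
u_\phi(\zeta)=V_\tau(e^{i\phi}\zeta)+(\nu-\tau)\log\big|(1+e^{i\phi}\zeta)/2\big| .
$$

Fix an open arc around $1$ on which $Q=0$. There $u_\phi\le0=-Q$. On the rest of $\mathbb T$, for small $|\phi|$, uniform continuity gives

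$$
u_\phi(\zeta)\le-Q(e^{i\phi}\zeta)-c(\nu-\tau)\le-Q(\zeta).
$$

Thus $u_\phi\in\mathcal U_\nu$, and so $0\ge -Q(e^{-i\phi})\ge V_\nu(e^{-i\phi})\ge u_\phi(e^{-i\phi})=0$. For $\nu=\infty$ the vanishing is immediate. Schwarz reflection gives the continuation. Dividing the Poisson formula for $-V_\nu(s)$ by $1-s$ and letting $s\uparrow1$ gives (7).

(c) $B$ is finite, convex and nonincreasing on $(\tau,\infty)$, hence continuous there. By the Weierstrass and Fejér–Riesz theorems, for each $\epsilon>0$ some polynomial $q$ satisfies $-Q-\epsilon\le\log|q|\le-Q$ on $\mathbb T$. Hence $V_\nu\uparrow-Q$ on $\mathbb T$ as $\nu\to\infty$, and $B(\nu)\downarrow\beta$ by dominated convergence.

Finally, $|s-w|^2\ge s|1-w|^2$ for $w\in\mathbb T$ and $0<s<1$. By (6), $V_\nu(s)\ge V_\tau(s)\ge\frac\tau2\log s$. Therefore $B(\nu)\le\tau/2$. $\square$

**Lemma 3.2.** *Suppose that either $\limsup N/M<\nu<\infty$ and $Z=\overline{\mathbb D}$, or $\nu=\infty$ and $Z\subset\mathbb D$ is compact. Let $\epsilon>0$. For all large $M$, every update $p$ of governor 1 in every hierarchical governor satisfies*

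$$
|p(\zeta)|\le e^{M(V_\nu(\zeta)+\epsilon)},\qquad\zeta\in Z .
$$

**Proof:** The plans before and after the update are both admissible. So for every $m<M$, the coefficients of (5) are bounded by $\operatorname{diam}\mathcal C$. Put $s_M=1-1/M$. On $|\zeta|=s_M$ we obtain $|K_mp|\le2M\operatorname{diam}\mathcal C$, and (3) gives $|Rp|\le CMe^{-MQ}$.

Since $Q$ is uniformly continuous on $\overline{\mathbb D}$, there are $\epsilon_M\to0$, independent of $p$, such that

$$
u(\zeta)=M^{-1}\log|(Rp)(s_M\zeta)|-\epsilon_M\le-Q(\zeta)\quad\text{on }\mathbb T .
$$

For finite $\nu$ and large $M$, we have $\deg(Rp)\le\nu M$, so $u\le V_\nu$ on $\mathbb C$. For $\nu=\infty$, the maximum principle gives $u\le V_\infty$ on $\mathbb D$. Thus $|Rp|\le e^{M(V_\nu+o(1))}$, locally uniformly in $\mathbb C$ or $\mathbb D$ respectively.

Cover $Z$ by finitely many small discs, compactly contained in that domain, whose boundaries avoid the zeros of $R$ and on which $V_\nu$ oscillates by less than $\epsilon/2$. Divide by $R$ on each boundary and apply the maximum principle to $p$. $\square$

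### 3.2 Reference profiles

**Lemma 3.3.** *Let $0\le\nu<\infty$ and $\epsilon>0$. There are an integer $L\ge1$ and a real polynomial $q$ with $q(1)=1$, $\deg q\le(\nu+\epsilon)L$, and*

$$
|q|\le e^{L(-Q+E(\nu)+\epsilon)}\quad\text{on }\mathbb T. \tag{9}
$$

*For $\nu=0$ one may take $q=1$. For $\nu>\tau$ one may require in addition that, for some $c>0$,*

$$
|q(e^{i\theta})|\le e^{-LQ(e^{i\theta})-c\theta^2}\quad(|\theta|\le\pi),\qquad q'(1)\le(B(\nu)+\epsilon)L. \tag{10}
$$

**Proof:** The case $\nu=0$ is clear. Otherwise, choose conjugation-invariant families of at most $\nu L$ points $w_j\in\mathbb T$ whose counting measures, divided by $L$, converge weakly to $\mu_\nu$. For $0<s<1$ put

$$
q_0(\zeta)=\prod_j\frac{s\zeta-w_j}{s-w_j},\qquad f=L^{-1}\log|q_0| .
$$

As $L\to\infty$, $f$ converges to $V_\nu(s\zeta)-V_\nu(s)$ with all derivatives, locally uniformly in $|\zeta|<1/s$. As $s\uparrow1$, this limit converges uniformly on $\mathbb T$ to $V_\nu+E(\nu)$. Given $\eta>0$, we may therefore choose $s$, and then any large $L$, so that $f\le-Q+E(\nu)+\eta$ on $\mathbb T$. This proves (9).

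Now let $\nu>\tau$, so that $E(\nu)=0$. Take a closed arc $I$, centered at $1$, inside the arc of Lemma 3.1(b). By harmonic continuation, the second convergence also holds with derivatives near $I$. We may thus also arrange that

$$
|\partial_\theta^2f(e^{i\theta})|\le\eta\ \text{ on }I,\qquad q_0'(1)\le(B(\nu)+\eta)L .
$$

The function $f(e^{i\theta})$ is even and vanishes at $\theta=0$, and $Q=0$ on $I$. Outside $I$, $\theta^2$ is bounded below. Hence $f\le-Q+C_I\eta\theta^2$ for $|\theta|\le\pi$.

Take $\eta\le\epsilon/2$ with $C_I\eta<\epsilon/16$, take $L\ge1/\epsilon$, and set

$$
q=q_0\cdot\big((1+\zeta)/2\big)^{\lfloor\epsilon L\rfloor}.
$$

The new factor has modulus at most $e^{-\epsilon L\theta^2/16}$ and adds at most $\epsilon L/2$ to the derivative at $1$. This gives (10). $\square$

The *profile* for a cascade of length $M$ is

$$
\hat p=q^J,\qquad J=\lceil M/L\rceil. \tag{11}
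$$

It satisfies $\hat p(1)=1$ and $\deg\hat p\le(\nu+\epsilon)(M+L)$.

### 3.3 Hierarchical Receding Horizon Optimization Problem

The governor uses the scalar step rule of [1], with the shaped transition $\hat p$ in place of a jump.

> **Algorithm 1**
>
> 1. **Offline computation.** Choose $\nu$ and $\epsilon$, and compute $\hat p$ by (11). Store the constant plan $r_0$ and its terminal values $v^i=r_0^i$.
> 2. **Online computation.** At each step $k$, for $i=1,\dots,M$:
>    - Find the largest $\kappa\in[0,1]$ for which the update $\kappa(r^i-v^i)\hat p$ leaves the plan admissible.
>    - Make this update, put $\alpha_k^i=\kappa(r^i-v^i)$, and replace $v^i$ by $v^i+\alpha^i_k$.
>    - Apply $g^i(k)$.

**Remark 3.1.** Subsystem $i$ and each subsystem downstream of it supply an upper bound on $\kappa$, and governor $i$ takes the smallest. By (12) and (13) below, only $O(M)$ prediction steps need to be checked. No terminal set has to be computed.

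### 3.4 Properties of the Proposed Approach

**Theorem 3.1 (Recursive feasibility and settling time).** *Let Assumption 2.1 hold and $\gamma>1$. Algorithm 1 is a hierarchical governor for every horizon $N>\deg\hat p$. For all large $M$ and all $r_0,r\in[-1,1]^M$:*

*(i) $T\le e^{M(E(\nu)+3\epsilon)}$.*

*(ii) If $\nu>\tau$ and $q$ satisfies (10), every governor selects $\kappa=1$ at step $0$, and $T\le(B(\nu)+\epsilon)M+C\sqrt M$.*

**Proof:** The initial plan is admissible. By induction, the feasible values of $\kappa$ always form a closed interval containing $0$. This gives recursive feasibility.

*i) General profiles.* Let $e_m(t)$ be the coefficients of $(K_m\hat p-K_m(1))/(1-\zeta)$, which is analytic on $|\zeta|\le s_*$. At any moment of step $k$, the stored plan gives, for $t\ge k$,

$$
c^i(t)=\sum_{m<i}K_m(1)v^{i-m}+\sum_{j\le k}\sum_{m<i}\alpha_j^{i-m}e_m(t-j). \tag{12}
$$

Updates not yet made count as zero. Each $v^i$ moves monotonically from $r_0^i$ toward $r^i$. So the first sum lies in $\mathcal S$, and $\sum_{i,j}|\alpha_j^i|\le2M$.

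Cauchy's estimate on $|\zeta|=s_*$ gives $|e_m(t)|\le C^Ms_*^{-t}$ for $m<M$. Hence there is a positive integer $W\le CM$ such that

$$
2M|e_m(t)|\le\min(\sigma/2,\ \delta/|\Theta|)\qquad(t\ge W,\ m<M). \tag{13}
$$

For $t<W$, $e_m(t)$ is a sum of at most $W$ coefficients of $K_m\hat p-K_m(1)$. On $\mathbb T$, Lemma 2.1(a) gives $|K_m|\le Ce^{M(Q+\epsilon/2)}$. Together with (9), this shows that for large $M$,

$$
|e_m(t)|\le A:=e^{M(E(\nu)+2\epsilon)}\qquad(t\ge0,\ m<M).
$$

Suppose some governor selects $\kappa<1$ at step $k$. Then the values $|\alpha^i_j|$ with $k-W<j\le k$ sum to at least $\sigma/(2A)$. Otherwise, just after that update, the second sum in (12) would be bounded uniformly in $i$ and $t\ge k$ by a number smaller than $\sigma$. Since the update does not affect earlier times, $\kappa$ could then be increased.

Among the steps $W,2W,3W,\dots$, at most $4MA/\sigma$ can therefore contain a choice $\kappa<1$. After a step containing none, $v=r$ and all later updates vanish. Another $W$ steps later, (12), (13) and Lemma 2.1(b) give $|y^i-r^i|\le\delta$ permanently. Hence $T\le W(4MA/\sigma+2)$, which proves (i).

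*ii) Profiles satisfying (10).* Let $\psi(t)=\sum_{j\le t}\hat p_j$ and $G_m=(K_m-K_m(1))/(1-\zeta)$. The response to the update $\hat p$ at step $0$ is $K_m(1)\psi(t)+[\zeta^t]G_m\hat p$.

On a small complex disc around $1$, Lemma 2.1(a) and the maximum principle give $|G_m|\le C\rho_1^m$ with $\rho_1<1$. On the part of $\mathbb T$ outside this disc, Lemma 2.1(a) and (10) give $|G_m\hat p|\le C_\eta e^{\eta M-cJ}$ for all $m<M$ and any $\eta>0$. Taking $\eta$ small,

$$
\sum_{m<M}\sup_t\big|[\zeta^t]G_m\hat p\big|\le C\int_{-\pi}^{\pi}e^{-cJ\theta^2}d\theta+Ce^{-cM}=O(M^{-1/2}). \tag{14}
$$

Next, $\psi$ approaches a Gaussian distribution function. This behavior of convolution powers is classical [16], and we include the short argument. Since $q$ is real,

$$
\log q(e^{i\theta})=ib\theta-\omega\theta^2+O(\theta^3),\qquad b=q'(1),
$$

where $\omega>0$ by (10). Using $|x^J-y^J|\le J|x-y|\max(|x|,|y|)^{J-1}$, we get

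$$
\big|\hat p(e^{i\theta})-e^{J(ib\theta-\omega\theta^2)}\big|\le CJ|\theta|^3e^{-cJ\theta^2}\qquad(|\theta|\le\pi).
$$

The Dirichlet kernel identity gives

$$
2\psi(t)-1=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\operatorname{Im}\big[e^{i(t+1/2)\theta}\hat p(e^{-i\theta})\big]}{\sin(\theta/2)}\,d\theta .
$$

Replace $\hat p$ by its Gaussian approximation, replace $1/\sin(\theta/2)$ by $2/\theta$, and extend the integral to $\mathbb R$. The total error is $O(J^{-1/2})$, uniformly in $t$. Thus

$$
\psi(t)=\frac12+\frac12\operatorname{erf}\Big(\frac{t+1/2-Jb}{2\sqrt{J\omega}}\Big)+O(M^{-1/2}). \tag{15}
$$

Suppose governors $1,\dots,j$ take $\kappa=1$ at step $0$. By (14), the resulting plan gives

$$
c^i(t)=\sum_{m<i}K_m(1)\Big[r_0^{i-m}+\mathbf 1_{\{i-m\le j\}}(r^{i-m}-r_0^{i-m})\psi(t)\Big]+O(M^{-1/2}).
$$

By (15), each bracket is within $O(M^{-1/2})$ of $[-1,1]$. So $c^i(t)$ is within $O(M^{-1/2})$ of $\mathcal S$, and all these plans are admissible for large $M$. Every governor therefore selects $\kappa=1$.

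By Lemma 2.1(b), $y^i(t)=r_0^i+(r^i-r_0^i)\psi(t)+O(M^{-1/2})$. Hence $T\le Jb+C\sqrt M$, and (10) completes the proof. $\square$

**Theorem 3.2 (Horizon threshold).** *Let Assumption 2.1 hold and $\gamma>1$. Let $M\to\infty$ with $N\ge1$ and $N/M\to\nu\in[0,\infty]$.*

*(i) If $\nu\le\tau$, then $M^{-1}\log T^*(M,N)\to E(\nu)$. This limit is positive for $\nu<\tau$ and equals $\log\gamma$ for $\nu=0$.*

*(ii) If $\nu>\tau$, then $T^*(M,N)/M\to B(\nu)\in[\beta,\tau/2]$. This limit equals $\beta$ for $\nu=\infty$.*

**Proof:** *Upper bounds.* If $\nu=0$, apply Theorem 3.1 with $\hat p=1$. Otherwise apply it with parameters $\nu'$ and $\epsilon$ such that $\nu'+\epsilon<\nu$, taking $\nu'>\tau$ in case (ii). Let $\epsilon\downarrow0$ and $\nu'\uparrow\nu$, and use the continuity of $E$ and $B$.

*Lower bounds.* Take $r_0=0$ and $r=(1,0,\dots,0)$. Consider any hierarchical governor with finite settling time $T$. Then $y^1(t)\ge1/2$ for $t\ge T$, and $|y^1(t)|\le\bar y:=\max_{x\in\mathcal C}|\Theta x|$ for all $t$. Let $p^{(k)}$ be the update of governor 1 at step $k$. By (5), the generating function of $y^1$ is

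$$
Y(\zeta)=\frac{\Theta K_0(\zeta)}{1-\zeta}\sum_{k\ge0}\zeta^kp^{(k)}(\zeta). \tag{16}
$$

All estimates below are uniform over governors.

*i) Short horizons.* For $\nu=\tau$ it suffices that $T\ge1$. Otherwise fix $\nu'\in(\nu,\tau)$ and $0<\epsilon<E(\nu')/2$. Choose $\eta\in(0,1)$ with $(1-\eta)/2-\eta\bar y\ge1/4$, and put $s=1-\eta/\max(T,M)$. Then $s^T\ge1-\eta$, so

$$
(1-s)Y(s)\ge\tfrac12s^T-\bar y(1-s^T)\ge\tfrac14 .
$$

Since $s\ge1-1/M$, we have $V_{\nu'}(s)\le-E(\nu')+\epsilon$ for large $M$. Lemma 3.2 and (16) then give

$$
\tfrac14\le C\max(T,M)\,e^{-M(E(\nu')-2\epsilon)} .
$$

For large $M$ the maximum must be $T$. Letting $\epsilon\downarrow0$ and $\nu'\downarrow\nu$ proves (i).

*ii) Long horizons.* Fix a finite $\nu'>\nu$, or take $\nu'=\infty$ if $\nu=\infty$. Let $0<\eta<\beta$. For some $s<1$ close to $1$,

$$
V_{\nu'}(\zeta)+\eta\log\big|(1+\zeta)/2\big|\le(B(\nu')-\eta)\log s\qquad(|\zeta|=s). \tag{17}
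$$

To see this, note that both terms on the left are nonpositive. For $|\arg\zeta|\le\theta_0$, with $\theta_0$ small and fixed, the first term alone satisfies the bound, by Lemma 3.1(b) and continuity of the radial derivative. For $|\arg\zeta|\ge\theta_0$, the second term stays below a negative constant while the right side tends to $0$ as $s\uparrow1$.

Let $J_1=\lceil\eta M\rceil$. The coefficient of $\zeta^{T+J_1}$ in $Y(\zeta)((1+\zeta)/2)^{J_1}$ is a convex combination of $y^1(T),\dots,y^1(T+J_1)$, so it is at least $1/2$. Apply Cauchy's estimate on $|\zeta|=s$, using (16), (17) and Lemma 3.2. For any $\epsilon>0$ and large $M$,

$$
\tfrac12\le C_s\,s^{-T-J_1+(B(\nu')-\eta)M}e^{\epsilon M}.
$$

As $\epsilon$ is arbitrary, $\liminf T^*/M\ge B(\nu')-2\eta$. Let $\eta\downarrow0$ and, for finite $\nu$, let $\nu'\downarrow\nu$. $\square$

The last result relaxes Definition 2.2 to *groups of size $n_g$*. At each step, for $i=1,\dots,M$, the governors $i,\dots,\min(i+n_g-1,M)$ make their updates together. Admissibility is required only after each joint update.

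**Theorem 3.3 (Joint updates).** *Let Assumption 2.1 hold and $\gamma>1$.*

*(i) If $n_g\ge d+1$ and $N\ge n+1$, the best worst-case settling time is bounded independently of $M$.*

*(ii) If $n_g\le d$, $N$ is fixed and $\chi$ is irreducible over $\mathbb R$, it equals $\gamma^{M+o(M)}$.*

**Proof:** (i) We use a pole-cancelling input shaper in both variables. Define $w^i$ by

$$
\sum_{i\ge1}w^i\lambda^{i-1}=\frac1{\chi(1,\lambda)}\sum_{i=1}^M(r^i-r_0^i)\lambda^{i-1}.
$$

Since $\rho(1)<1$, the coefficients of $1/\chi(1,\lambda)$ are summable, so $|w^i|\le C$.

At each step $k=0,\dots,n_1-1$, let group $i$ give governor $i+j$ the update $(w^i/n_1)[\lambda^j]\chi(\zeta,\lambda)$. Governors beyond $M$ are omitted, which does not affect subsystems $1,\dots,M$. By (2), the generating function of $c^{i+m}$ changes by

$$
\frac{w^i}{n_1}\,\zeta^k\,\frac{[\lambda^m]P(\zeta,\lambda)}{1-\zeta}.
$$

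This change is $O(1/n_1)$ at every time, affects a bounded number of subsystems, and is constant from time $k+n$ on. The final effect of one complete round is the steady-state change caused by $(r-r_0)/n_1$.

So at any moment of step $k$, and for $t\ge k$, each $c^i(t)$ is within $C/n_1$ of its steady state for $r_0+(k/n_1)(r-r_0)$. With $n_1\ge C/\sigma$ all plans are admissible, and $T\le n_1+n$.

(ii) The upper bound follows from Theorem 3.1 with $\hat p=1$. For the lower bound take $r_0=0$ and $r^1=1$. Only the first group affects $y^1$. Each of its updates is a real polynomial $D(\zeta,\lambda)$ with $\deg_\zeta D<N$ and $\deg_\lambda D<d$. Such polynomials form a fixed finite-dimensional space.

Let $0<\epsilon<\gamma-1$. Choose a nonempty open set $U\subset\mathbb D$ on which $R\ne0$ and $\rho>\gamma-\epsilon$. For $\zeta\in U$, choose $\xi(\zeta)$ of modulus $\rho(\zeta)$ with $\chi(\zeta,1/\xi(\zeta))=0$. Admissibility before and after the update, together with (4), gives

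$$
|D(\zeta,1/\xi(\zeta))|\le C_\zeta(\gamma-\epsilon)^{-M}.
$$

A nonzero $D$ in this space is coprime to $\chi$, so the two have common zeros over only finitely many $\zeta$. Hence finitely many of these evaluations define a norm on the space. All coefficients of $D$ are therefore $O((\gamma-\epsilon)^{-M})$.

The step response of $\Theta K_0$ is bounded, so $|y^1(t)|\le Ct(\gamma-\epsilon)^{-M}$. Thus $T\ge c(\gamma-\epsilon)^M$. $\square$

**Remark 3.2.** If $\gamma<1$, single updates with $N=1$ already give a bounded settling time. With $\hat p=1$, Cauchy's estimate on a circle slightly larger than $\mathbb T$ gives $\sum_{m,t}|e_m(t)|<\infty$. By (12), a linear ramp of sufficiently large fixed length is admissible and settles in bounded time.

## 4. Case study

### 4.1 Description

Consider the transport chain $x^i(k+1)=ax^{i-1}(k)+u^i(k)$, with $a>1/2$ and $y^i=x^i$. Each subsystem has the deadbeat integral controller

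$$
x_I^i(k+1)=x_I^i(k)+g^i(k)-x^i(k),\qquad u^i=x_I^i-x^i .
$$

The constraints are $|x^i|\le2$ and $|u^i|\le2+a$. In generating functions,

$$
x^i=\zeta^2g^i+a\zeta(1-\zeta)x^{i-1},\qquad\chi=1-a\zeta(1-\zeta)\lambda .
$$

Assumption 2.1 holds, with $n=2$, $d=1$ and $\gamma=2a$. For $a\le1$ the open-loop chain does not amplify, so the string instability comes from the local controllers.

### 4.2 Results

Let $h(s)=(1+s)\log(1+s)-s\log s$.

**Proposition 4.1.** *For this cascade,*

$$
E(\nu)=\max\{0,\ \log\gamma-h(\nu/2)\},\qquad h(\tau/2)=\log\gamma,\qquad
\beta=\frac{\sqrt{\gamma^2-1}-\arccos(1/\gamma)}{\pi}.
$$

**Proof:** Write $\|\cdot\|$ for the Euclidean norm of the coefficients. We first show that, for $\deg p<N$,

$$
\|(1-\zeta)^mp\|^2\ge\Lambda(m,N)\,|p(1)|^2,\qquad\Lambda(m,N)=\binom{2m}{m}\Big/\binom{N+2m}{N-1}. \tag{18}
$$

The extremal polynomial $f$ has the classical maximally smooth averaging weights [17],

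$$
f_j=\binom{m+j}{m}\binom{m+N-1-j}{m},\qquad 0\le j<N .
$$

As a polynomial in $j$, this expression has degree $2m$ and leading coefficient $(-1)^m/(m!)^2$. It vanishes at the $m$ integers on either side of $[0,N-1]$. Hence the coefficients of $(1-\zeta)^m(1-\zeta^{-1})^mf$ with indices $0,\dots,N-1$ all equal $\binom{2m}m$. It follows that

$$
\big\langle(1-\zeta)^mp,\ (1-\zeta)^mf\big\rangle=\binom{2m}m\,p(1).
$$

Vandermonde's identity gives $f(1)=\binom{N+2m}{N-1}$. Cauchy–Schwarz now proves (18), with equality for $p=f$.

If $N/M\to\nu$, Stirling's formula gives

$$
M^{-1}\log\big(a^M\Lambda(M,N)^{1/2}\big)\to\log\gamma-h(\nu/2).
$$

Apply (18), with $m=M$, to the profile (11). By (9), $E(\nu)+\epsilon\ge\log\gamma-h((\nu+\epsilon)/2)$ for every $\epsilon>0$.

Conversely, take $m=M$, $N=\lfloor\nu M\rfloor+1$ and $p=f/f(1)$. Its coefficients are positive, so $|p|\le1$ on $\mathbb T$. Therefore

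$$
|p|e^{MQ}\le A_M:=\max\Big\{1,\ a^M\sqrt{(N+M)\Lambda(M,N)}\Big\}\quad\text{on }\mathbb T .
$$

Thus $M^{-1}\log(|p|/A_M)\in\mathcal U_\nu$, and $E(\nu)\le M^{-1}\log A_M$. Letting $M\to\infty$ proves the formulas for $E$ and $\tau$.

Finally, put $\phi_0=\arcsin(1/\gamma)$. Integration by parts in (8) gives

$$
\beta=\frac1\pi\int_{\phi_0}^{\pi/2}\frac{\log(\gamma\sin\phi)}{\sin^2\phi}\,d\phi=\frac1\pi\int_{\phi_0}^{\pi/2}\cot^2\phi\,d\phi,
$$

which is the stated value. $\square$

For $a=1$ this gives $\tau\approx0.588$ and $\beta\approx0.218$. For $a=2$ it gives $\tau=2$ exactly and $\beta\approx0.813$.

The obstruction is also visible at finite length. An update $p$ of governor 1 changes $x^M$ by a time shift of $a^{M-1}(1-\zeta)^{M-2}p$. The $N+M-2$ coefficients of this polynomial have modulus at most $4$. By (18),

$$
|p(1)|\le4a^{1-M}\sqrt{(N+M-2)/\Lambda(M-2,N)} .
$$

For $a=1$ and $M=32$, this bounds the number of steps needed to move the terminal reference of governor 1 from $0$ to $1$:

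| Horizon $N$ | 1 | 3 | 10 |
|---|---|---|---|
| Steps needed, at least | $1.5\times10^7$ | $3.3\times10^5$ | $53$ |

### 4.3 Discussion

- A fixed horizon can help considerably at a given length, but it leaves the growth rate $\gamma^M$ unchanged. Tests on short cascades can therefore be misleading.
- For $a=1$, a horizon of about $0.58M$ gives an exponential settling time. A horizon of about $0.59M$ gives a settling time below $0.3M$ for large $M$. No horizon gives an asymptotic coefficient below $\beta\approx0.218$.
- The constants $\tau$, $E$ and $B$ depend only on $\rho$. Enlarging the constraint set by a fixed factor does not change them.
- In this example, Theorem 3.3 gives a bounded settling time with $N=3$ once neighboring governors update in pairs.

## 5. Conclusions

For string-unstable cascades of identical subsystems satisfying Assumption 2.1, keeping the plan admissible after every local update has a cost that can be computed. The settling time is exponential in $M$ when $N/M$ stays below $\tau$ by a fixed margin, and linear when it stays above. For arbitrarily long horizons, the Bode-type integral (8) remains as a speed limit. Joint updates by $d+1$ neighbors remove both effects.

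The achievability results are nominal and use constraint information from all downstream subsystems. Disturbances, vector references, nonidentical subsystems, the marginal case $\gamma=1$ and the finer behavior at $N/M\to\tau$ are not treated here.
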